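# The Limits of Variance Reduction for Non-monotone Variational Inequality Problems with General Bregman Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variance reduction can achieve for finite-sum variational inequalities with a weak Minty solution when the norm and the Bregman distance are arbitrary. The $n$ components are $L$-Lipschitz in mean square, the Bregman diameter is at most $B$, and the weak Minty parameter satisfies $\rho L\le 1/16$. The dimension is unrestricted, and only component evaluations are counted. Let $N=L^2B/\epsilon^2\ge4$. For fixed $\rho L>0$, the expected number of evaluations needed to reach residual $\epsilon$ is
$$\Theta\big(n+\min\{nN,\ n^{2/3}N^{4/3}\}\big).$$
For $\rho=0$ it is $n+\min\{nN,N^2\}$ up to a factor $\mathcal O(\log^2N)$, and we find the dependence on $\rho$ to the same precision. In particular, once $N\ge n$, no randomized method improves on evaluating the full operator at every step by more than a constant factor. The lower bounds hold for individually Lipschitz components and Euclidean and entropy distances, in dimension that may be exponentially large.

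## 1 Introduction

Consider a finite-dimensional normed space $(\mathcal X,\|\cdot\|)$, a closed convex set $X\subseteq\mathcal X$, and a closed convex function $h$ such that $g\triangleq h+\mathbb I_X$ is proper. We study the variational inequality (VI) problem of finding $x\in X$ with
$$0\in F(x)+\partial g(x),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad F_i:\mathcal X\to\mathcal X^*.\tag{1}$$
Accuracy is measured by the residual
$$\operatorname{res}(x)\triangleq\inf\{\|v\|_*:v\in F(x)+\partial g(x)\}.$$

For monotone $F$, variance reduction replaces the factor $n$ in the cost of a deterministic method by $\sqrt n$, whatever the norm and the Bregman distance [2]. Alizadeh, Yazdandoost Hamedani and Jalilzadeh [1] asked for a Bregman variance-reduced method that also covers non-monotone problems with a weak Minty solution. Their two analyses make different demands on the geometry. The monotone one needs only a finite Bregman diameter. The non-monotone one needs a distance-generating function with a Lipschitz gradient, which excludes the entropy on a simplex. This difference leads to the following question:

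> *In the general Bregman setups allowed for monotone VIs, how much can variance reduction save on non-monotone VIs?*

We answer it with lower bounds for all randomized algorithms and a method that attains them, in some regimes up to logarithms.

### 1.1 Related work

**Monotone problems:** Retraction steps in the mirror space were introduced for saddle point problems in [3] and for VIs in [2]. The method of [2] reaches gap $\epsilon$ with $\mathcal O(n+\sqrt n/\epsilon)$ evaluations.

**Non-monotone problems:** The weak Minty condition is due to [4]. In Euclidean space, deterministic methods cost $\mathcal O(n/\epsilon^2)$ [4, 5], and [6] covers all $\rho<1/L$ with an extra logarithm. Tran-Dinh [7] obtained the finite-sum bound $\mathcal O(n+n^{2/3}/\epsilon^2)$; see also [8]. Deterministic methods in $\ell_p$ geometry are studied in [9]. For Lipschitz mirror maps, [1] states the bound $\mathcal O(n+1/\epsilon^2)$, which we discuss in Remark 2.

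**Lower bounds:** Finite-sum lower bounds are known for convex-concave problems [10], monotone inclusions [11], and nonconvex minimization [12]. They are Euclidean, and the coefficient of their accuracy-dependent term is $\sqrt n$. We know of no earlier lower bound, and no variance-reduced upper bound, for weak Minty finite sums that addresses general Bregman setups.

| Setting | Geometry | Ref | Complexity |
|---|---|---|---|
| Monotone (gap) | Bregman | [2] | $\mathcal O(n+\sqrt n/\epsilon)$ |
| Weak Minty | Euclidean | [4, 5] | $\mathcal O(n/\epsilon^2)$ |
| Weak Minty | Euclidean | [7] | $\mathcal O(n+n^{2/3}/\epsilon^2)$ |
| Weak Minty, fixed $\rho L\in(0,\frac1{16}]$ | Bregman | This paper | $\Theta(n+\min\{n/\epsilon^2,\ n^{2/3}/\epsilon^{8/3}\})$ |
| Minty ($\rho=0$) | Bregman | This paper | $\tilde\Theta(n+\min\{n/\epsilon^2,\ 1/\epsilon^4\})$ |

*Table 1: Numbers of component evaluations. "Bregman" means an arbitrary setup of bounded Bregman diameter.*

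### 1.2 Contribution

Let $L$ be the mean-square Lipschitz constant, $B$ a bound on the Bregman diameter, and $N=L^2B/\epsilon^2$. For $n\ge2$, $N\ge4$ and $0\le\rho L\le1/16$, we show that the dimension-free oracle complexity of (1) is
$$n+\min\big\{nN,\ \ n^{2/3}N^{4/3},\ \ N^2+\rho L\,nN\big\}\tag{2}$$
up to a factor $\mathcal O(\log^2N)$. The logarithm is absent when $\rho L>0$ is fixed or when $N\ge n$. This has three consequences.

- For $N\ge n$, variance reduction gives no gain in the worst case. Some restriction on the geometry, such as the one in [1], is therefore necessary for any bound with leading term $o(n)/\epsilon^2$.
- For $N\ll n$, a gain is possible in every setup, without any smoothness of the mirror map.
- Weak Minty problems are polynomially harder than Minty problems. At $n=N^2$ the two complexities are $\Theta(n^{4/3})$ and $\tilde\Theta(n)$.

Our method takes proximal steps in the squared norm. They need no operator evaluations, but they may be more expensive than Bregman proximal steps.

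Several ingredients are borrowed. We use Tseng's direction [13], the pairing of norm steps with mirror steps [14], retraction [1–3], and nested estimators [15]. Randomized multilevel debiasing [16] was applied to Euclidean weak Minty problems in [6]. To couple the levels in an arbitrary norm, we use the idea behind the Brøndsted–Rockafellar theorem [17].

The lower bound uses a chain argument [18], a hidden path [19] modeled on the game in which the larger number wins, and a weak signal spread over all components, in the spirit of [12]. Its main new feature is a linear constraint that ties a very small simplex to a Euclidean block.

### 1.3 Application

The distributionally robust problem in [1] has a Euclidean block and a simplex block equipped with the entropy. Our upper bounds apply to bounded weak Minty problems in this geometry without truncating the simplex. Our hard instances use the same two distances. They also have linear coupling constraints and very large dimension, so they limit general guarantees and say nothing about a particular model.

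### 1.4 Organization of the paper

Section 2 fixes the model and collects basic facts. Section 3 presents the method, and Section 4 derives its complexity for two choices of estimator. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

**Definition 1.** Let $\psi$ be continuous and $1$-strongly convex on $X$ with respect to $\|\cdot\|$, and differentiable at $x_0\in X$. Set
$$\omega(x)\triangleq\mathbf D_X(x,x_0)=\psi(x)-\psi(x_0)-\langle\nabla\psi(x_0),x-x_0\rangle.$$
The Bregman diameter is $B_X\triangleq\sup_X\omega$. We call $(\mathcal X,\|\cdot\|,X,h,\psi,x_0)$ a *setup*.

**Assumption 1.** $B_X\le B$, and $\frac1n\sum_i\|F_i(x)-F_i(x')\|_*^2\le L^2\|x-x'\|^2$ for all $x,x'\in\mathcal X$.

**Assumption 2 (Weak Minty solution).** There is $x^*\in X$ such that $\langle v,x-x^*\rangle\ge-\rho\|v\|_*^2$ for all $x\in X$ and $v\in F(x)+\partial g(x)$.

**Definition 2.** An algorithm knows the setup and $n,L,B,\rho,\epsilon$. It may be randomized, and it may query $F_i(x)$ for any $i$ and any $x\in\mathcal X$. The *oracle complexity* $\mathcal C$ is the least worst-case expected number of queries needed to return $\hat x$ with $\mathbb E[\operatorname{res}(\hat x)]\le\epsilon$. The worst case is over all setups and operators satisfying Assumptions 1 and 2.

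Throughout, $n\ge2$, $N\triangleq L^2B/\epsilon^2\ge4$ and $0\le\rho L\le1/16$. Implied constants are absolute unless stated otherwise.

Under Assumption 1 the set $X$ is compact. For $u,e\in\mathcal X^*$ define
$$\omega^*(u)\triangleq\max_{x\in X}\{\langle u,x\rangle-\omega(x)\},\qquad |e|_X\triangleq\max_{x,x'\in X}\langle e,x-x'\rangle,$$
and let $x(u)$ be the maximizer in $\omega^*(u)$. Note that $\omega^*(0)=0$ and $x(0)=x_0$. The next lemma is standard in stochastic mirror descent; compare [20].

**Lemma 1.** *Suppose $B_X\le B$.*

*(a) $\omega^*(u+e)\le\omega^*(u)+\langle e,x(u)\rangle+\frac12\|e\|_*^2$.*

*(b) If $u=(1-\gamma)u'+\gamma u''$ with $\gamma\in[0,1]$, then*
$$\omega^*(u)\le(1-\gamma)\omega^*(u')+\gamma\omega^*(u'')-\tfrac\gamma2\|x(u)-x(u'')\|^2.$$

*(c) If $e=\sum_s\zeta_s$ is a finite sum of martingale differences and $\sum_s\mathbb E\|\zeta_s\|_*^2\le V$, then $\mathbb E|e|_X\le\sqrt{8BV}$.*

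*Proof.* Strong convexity gives
$$\langle u,x\rangle-\omega(x)\le\omega^*(u)-\tfrac12\|x-x(u)\|^2\qquad\forall x\in X.$$
Adding $\langle e,x\rangle$ and maximizing over $x$ proves (a). Applying the inequality to $u'$ and $u''$ at $x=x(u)$ and averaging proves (b).

For (c), let $a>0$. Repeated use of (a) gives $\mathbb E\,\omega^*(\pm ae)\le a^2V/2$. Since $a|e|_X\le\omega^*(ae)+\omega^*(-ae)+2B$, we get $\mathbb E|e|_X\le aV+2B/a$. Now optimize over $a$. ∎

**Definition 3.** Given $x\in X$ and $G\in\mathcal X^*$, let $y$ minimize $g(y)+\langle G,y\rangle+\frac32\|y-x\|^2$. The optimality condition provides $\nu\in\partial g(y)$ with
$$\|G+\nu\|_*=3\|x-y\|,\qquad\langle G+\nu,x-y\rangle=3\|x-y\|^2.\tag{3}$$
We write $\mathsf P(x,G)$ for one such pair $(y,\nu)$.

## 3 Algorithmic Framework

In the algorithm and its analysis we take $L=1$. The general case follows by dividing $F_i$, $h$ and $\epsilon$ by $L$, which replaces $\rho$ by $\rho L$ and preserves $N$.

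In an arbitrary norm, averaging a batch need not reduce the dual norm of the sampling error. By Lemma 1(c), it does reduce the seminorm $|\cdot|_X$. This suffices when $\rho=0$, but the term $\rho\|v\|_*^2$ depends on the dual norm. We therefore refine a proximal point through increasingly accurate estimates of $F$, and compute the expensive refinements only rarely.

A *parent map* assigns to each $j\ge1$ an index $\pi(j)\in\{0,\dots,j-1\}$, and we put $\pi(0)=0$. It has *width* at most $W$ if, for every $k\ge0$, at most $W$ indices $j$ satisfy $\pi(j)\le k<j$.

---

**Algorithm 1.** Mirror steps with multilevel correction

**Input:** $K\ge1$, $m\ge0$, a parent map $\pi$ of width at most $W$, and a rule for forming estimates $G^0,\dots,G^m$. Set $\sigma=1/64$, $\gamma=1/(2W)$ and $u_0=0$.

**For** $k=0,\dots,K-1$:

1. Set $x_k=x(u_k)$. Draw $i$ uniformly from $\{1,\dots,n\}$, and draw $J\in\{0,\dots,m\}$ with $\mathbb P(J\ge l)=3^{-l}$.
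2. Form estimates $G^0,\dots,G^J$ of $F(x_k)$.
3. Writing $p^l=G^l+\nu^l$, compute $(y^0,\nu^0)=\mathsf P(x_k,G^0)$ and
$$(y^l,\nu^l)=\mathsf P(y^{l-1},\,G^l-p^{l-1}),\qquad l=1,\dots,J.$$
4. With $\hat w^l=p^l+F_i(y^l)-F_i(x_k)$, set $v_k=\hat w^0+\sum_{l=1}^J3^l(\hat w^l-\hat w^{l-1})$.
5. Set $u_{k+1}=(1-\gamma)(u_k-\sigma v_k)+\gamma u_{\pi(k+1)}$.

**Output:** Take $y^0$ from a uniformly random iteration, compute $(\hat x,\hat\nu)=\mathsf P(y^0,F(y^0))$, and return $\hat x$.

---

All random draws are independent. For the analysis, we regard all $m+1$ levels as defined at every iteration, including those that are not computed.

**Definition 4.** At iteration $k$, let $e^l\triangleq F(x_k)-G^l$, $r_k\triangleq\|x_k-y^0\|$, $s_l\triangleq\|y^l-y^{l-1}\|$ and $Z\triangleq\sum_{l=1}^J3^ls_l$. Further, let
$$\mathcal E_k\triangleq\mathbb E\big[116Z^2+5\rho\|e^m\|_*^2+|e^m|_X+|e^0|_X\big],\qquad\Delta_k\triangleq\mathbb E\|x_k-x_{\pi(k)}\|^2.$$
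The potential $\Phi(u)\triangleq\omega^*(u)-\langle u,x^*\rangle+\omega(x^*)$ is nonnegative and satisfies $\Phi(0)\le B$.

The first lemma shows that consecutive levels are close whenever their estimates are close in the seminorm.

**Lemma 2.** *For $1\le l\le m$, we have $\|p^l-p^{l-1}\|_*=3s_l$ and $3s_l^2\le|e^l|_X+|e^{l-1}|_X$.*

*Proof.* The first claim is (3). By (3) and the monotonicity of $\partial g$,
$$3s_l^2=\langle p^l-p^{l-1},y^{l-1}-y^l\rangle\le\langle G^l-G^{l-1},y^{l-1}-y^l\rangle\le|e^{l-1}-e^l|_X.\qquad∎$$

Next comes the one-step analysis.

**Lemma 3.** *Under Assumptions 1 and 2,*
$$\mathbb E\,\Phi(u_k-\sigma v_k)\le\mathbb E\,\Phi(u_k)-\tfrac\sigma4\mathbb E r_k^2+\sigma\mathcal E_k.$$

*Proof.* Drop the index $k$. Let $w^l=p^l+F(y^l)-F(x)$ and $S=\sum_{l=1}^ms_l$. Since $F$ is $1$-Lipschitz, (3) and Lemma 2 give
$$\|w^0\|_*\le4r,\qquad\langle w^0,x-y^0\rangle\ge2r^2,\qquad\|w^l-w^{l-1}\|_*\le4s_l.\tag{4}$$
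Hence $\|w^m\|_*\le4(r+S)$ and $\langle w^m,x-y^m\rangle\ge2r^2-8rS-4S^2$.

Now $w^m+e^m=F(y^m)+\nu^m$. Assumption 2, the bound $\rho\le1/16$ and the inequality $(a+b)^2\le\frac54a^2+5b^2$ imply
$$\langle w^m,y^m-x^*\rangle\ge-\tfrac54(r+S)^2-5\rho\|e^m\|_*^2-|e^m|_X.$$
Adding the two bounds and using $\frac{21}2rS\le\frac14r^2+\frac{441}4S^2$, we obtain
$$\langle w^m,x-x^*\rangle\ge\tfrac12r^2-\tfrac{231}2S^2-5\rho\|e^m\|_*^2-|e^m|_X.\tag{5}$$

Averaging over $i$ and $J$ turns $v_k$ into $w^m$ and $Z$ into $S$. In particular, $\mathbb ES^2\le\mathbb EZ^2$. Minkowski's inequality over $i$, Assumption 1 and Lemma 2 give
$$\mathbb E\|v_k\|_*^2\le16\,\mathbb E(r+Z)^2\le32\,\mathbb E(r^2+Z^2).$$
Since $16\sigma^2=\sigma/4$, Lemma 1(a) yields
$$\mathbb E\,\Phi(u-\sigma v_k)\le\mathbb E\,\Phi(u)-\sigma\,\mathbb E\langle w^m,x-x^*\rangle+\tfrac\sigma4\mathbb E(r^2+Z^2).$$
Substituting (5) completes the proof. ∎

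The following lemma reduces the analysis to one condition on the estimator.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold, $K=\lceil2^{15}N\rceil$, and*
$$\sum_{k<K}\mathcal E_k\le2^{-14}K\epsilon^2+\frac1{4W}\sum_{k<K}\Delta_k.\tag{6}$$
*Then $\mathbb E[\operatorname{res}(\hat x)^2]\le\epsilon^2$.*

*Proof.* Put $\Phi_j=\mathbb E\,\Phi(u_j)$ and $x_K=x(u_K)$. For $1\le j\le K$, Lemmas 1(b) and 3 give
$$\Phi_j\le(1-\gamma)\big(\Phi_{j-1}-\tfrac\sigma4\mathbb Er_{j-1}^2+\sigma\mathcal E_{j-1}\big)+\gamma\Phi_{\pi(j)}-\tfrac\gamma2\Delta_j.\tag{7}$$

To find weights that telescope (7), consider a random walk from $K$ down to $0$. From $j$ it *steps* to $j-1$ with probability $1-\gamma$ and *jumps* to $\pi(j)$ with probability $\gamma$. Let $a_j$ be the probability that it visits $j$. Then $a_0=a_K=1$, and for $k<K$,
$$a_k=(1-\gamma)a_{k+1}+\gamma\sum_{1\le j\le K:\ \pi(j)=k}a_j.$$
The walk enters $\{0,\dots,k\}$ either by a step from $k+1$ or by a jump from one of at most $W$ indices. Thus $(1-\gamma)a_{k+1}\ge1-\gamma W=1/2$.

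Multiply (7) by $a_j$ and sum. All potentials cancel except $\Phi_K\ge0$ and $\Phi_0\le B$, so
$$\frac1{256}\sum_{k<K}\mathbb Er_k^2+\frac1{4W}\sum_{k<K}\Delta_k\le2B+\frac1{32}\sum_{k<K}\mathcal E_k.$$
Together with (6), this implies
$$\sum_{k<K}\big(32\,\mathbb Er_k^2+8\mathcal E_k\big)\le2^{13}\big(2B+2^{-14}K\epsilon^2\big)\le K\epsilon^2.\tag{8}$$

Suppose the output uses iteration $k$, and let $s=\|y^0-\hat x\|$. By (3), $\operatorname{res}(\hat x)\le4s$. Moreover, (3), the monotonicity of $\partial g$ and (4) give
$$3s^2\le\langle F(y^0)+\nu^0,y^0-\hat x\rangle=\langle w^0+e^0,y^0-\hat x\rangle\le4r_ks+|e^0|_X.$$
Hence $2s^2\le4r_k^2+|e^0|_X$, and $\operatorname{res}(\hat x)^2\le32r_k^2+8|e^0|_X$. The result follows from (8). ∎

## 4 Convergence Analysis

Let $F_{\mathcal S}$ be the average over a batch $\mathcal S$ sampled uniformly with replacement. As an estimate of $F(x)-F(x')$, the difference $F_{\mathcal S}(x)-F_{\mathcal S}(x')$ has an error that is a sum of independent centered terms. Their second moments add up to at most $4\|x-x'\|^2/|\mathcal S|$. The error itself has second moment at most $4\|x-x'\|^2$.

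### 4.1 Weak Minty VI

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 can be implemented so that $\mathbb E[\operatorname{res}(\hat x)^2]\le\epsilon^2$ and the expected number of queries is*
$$\mathcal O\big(n+\min\{nN,\ n^{2/3}N^{4/3}\}\big).$$

*Proof.* Let $q=3^m$ be the largest power of three with $q^3\le\max\{1,2^{-43}n/N\}$. Take $\pi(k)=q\lfloor(k-1)/q\rfloor$ for $k\ge1$, which has width at most $W=q$. Evaluate $F(x_k)$ whenever $q$ divides $k$. Let $G^m=F(x_k)$, and for $l<m$ let
$$G^l=F(x_{\pi(k)})+F_{\mathcal S}(x_k)-F_{\mathcal S}(x_{\pi(k)}),\qquad|\mathcal S|=\lceil4^{l-m}n\rceil.$$

If $q=1$, then $\mathcal E_k=0$ and (6) holds. Otherwise, put $\eta=\sqrt{32B\Delta_k/n}$. Lemma 1(c) gives $\mathbb E|e^l|_X\le2^{m-l}\eta$, and Lemma 2 then gives $\mathbb Es_l^2\le2^{m-l}\eta$. Since $J$ is independent of the $s_l$, Minkowski's inequality yields
$$(\mathbb EZ^2)^{1/2}\le\sum_{l=1}^m\big(3^l\,2^{m-l}\eta\big)^{1/2}\le\sqrt{q\eta}\,\sum_{j\ge0}(2/3)^{j/2}\le\sqrt{30q\eta}.$$
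Using $e^m=0$ and $\mathbb E|e^0|_X\le q\eta$, we obtain
$$\mathcal E_k\le2^{12}q\eta\le\frac{\Delta_k}{4q}+\frac{2^{29}q^3B}n\le\frac{\Delta_k}{4W}+2^{-14}\epsilon^2.$$
So (6) holds again, and Lemma 4 applies.

Apart from the evaluations at multiples of $q$, an iteration has expected cost at most
$$\sum_{l=0}^m3^{-l}\big(2\cdot4^{l-m}n+4\big)\le8n/q+6.$$
Since $q\le n$, the total is $\mathcal O(n+nN/q)$. Finally, $1/q=\mathcal O(\min\{1,(N/n)^{1/3}\})$. ∎

### 4.2 Minty and nearly Minty VI

When $\rho$ is very small, we can omit the correction and use nested estimates with longer epochs.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 can be implemented so that $\mathbb E[\operatorname{res}(\hat x)^2]\le\epsilon^2$ and the number of queries is*
$$\mathcal O\big(n+N^2\log^2N+\rho L\,nN\log N\big).$$

*Proof.* Take $m=0$. Let $q\le N$ be the largest power of two with $160\rho qW\le1$, where $W=1+\log_2q$. Take $q=1$ if there is none.

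For $k\ge1$, put $\ell(k)=\gcd(k,q)$ and $\pi(k)=k-\ell(k)$. For each power of two $\ell\le q$, exactly one multiple $j$ of $\ell$ satisfies $j-\ell\le k<j$. Hence the width is at most $W$.

Let $b=\lceil2^{22}WN\rceil$. The estimate at iteration $k$ is $G_k=F(x_k)$ if $q$ divides $k$, and otherwise
$$G_k=G_{\pi(k)}+F_{\mathcal S}(x_k)-F_{\mathcal S}(x_{\pi(k)}),\qquad|\mathcal S|=b\,\ell(k).$$

If $q=1$, all errors vanish and (6) holds. Suppose $q>1$. Let $A(k)$ be the chain $k,\pi(k),\pi(\pi(k)),\dots$, stopped before its first multiple of $q$. Then
$$e_k\triangleq F(x_k)-G_k=\sum_{j\in A(k)}\varepsilon_j,$$
where $\varepsilon_j$ is the error of the batch drawn at iteration $j$. The chain deletes the nonzero binary digits of $k\bmod q$ one at a time, starting from the lowest. Thus $\sum_{j\in A(k)}\ell(j)<q$, and $j\in A(k)$ only if $j\le k<j+\ell(j)$.

Put $\Delta=\sum_{k<K}\Delta_k$. Lemma 1(c) applies to $e_k$ with $V_k=\sum_{j\in A(k)}4\Delta_j/(b\,\ell(j))$, and $\sum_{k<K}V_k\le4\Delta/b$. Therefore
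$$2\sum_{k<K}\mathbb E|e_k|_X\le\sqrt{\frac{128BK\Delta}b}\le\frac\Delta{8W}+\frac{256WBK}b\le\frac\Delta{8W}+2^{-14}K\epsilon^2.$$
By Cauchy–Schwarz, $\|e_k\|_*^2\le q\sum_{j\in A(k)}\|\varepsilon_j\|_*^2/\ell(j)$. Hence
$$5\rho\sum_{k<K}\mathbb E\|e_k\|_*^2\le20\rho q\Delta\le\frac\Delta{8W}.$$
Since $Z=0$, these two bounds prove (6), and Lemma 4 applies.

Each value of $\ell(k)$ accounts for at most $2bK$ batch queries. The total is thus $\mathcal O(n+nN/q+N^2W^2)$, with $W=\mathcal O(\log N)$. By the choice of $q$, either $2q>N$ or $320\rho q(W+1)>1$. So $nN/q=\mathcal O(n+\rho nN\log N)$. ∎

## 5 Lower Complexity Bounds

The notation introduced in this section is independent of Sections 3 and 4. We write $[s]\triangleq\min\{1,\max\{0,s\}\}$.

### 5.1 Hard instances

The variable is $x=(t,y,z)$. The block $t$ records progress through $T$ stages, in each of which one hidden coordinate must be raised. That coordinate is marked only by a small bias in the $y$-block of the operator, and detecting the bias takes order $n$ queries. A linear constraint passes the resulting force from $y$ to $t$. The block $z$, when switched on, keeps the residual large until the last stage.

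**Parameters.** Fix an integer $T\ge1$ and one of two variants:
$$\textbf{(I)}\quad\varsigma=1,\ \ \lambda\ge3,\ \ \tau=6/R;\qquad\qquad\textbf{(II)}\quad\varsigma=0,\ \ \lambda=\tau=3.$$
In both, $R$ is any number with $R\ge2\lambda$, so $6/R\le\tau\le R/2$. Set
$$\beta=\frac\tau\lambda,\qquad\theta=\frac{\tau^2}\lambda,\qquad\delta=\frac\tau{2T},\qquad p=\Big\lfloor\frac n2\Big\rfloor,\qquad m=\Big\lfloor\frac n4\Big\rfloor,\qquad k=\Big\lceil\frac{\lambda n}{2R}\Big\rceil,$$
$$M=T(m+1),\qquad d=\big\lceil2^{11}MR^4T^5e^{2k^2/p}\big\rceil,\qquad d'=33M^3.$$
Note that $1\le k\le p$, $\theta\le3$ and $nT/4\le M\le nT$.

**Setup.** The coordinates of $t\in\mathbb R^{Td}$ are indexed by pairs $(j,\kappa)$ with $j\le T$ and $\kappa\le d$. The vector $y$ has the same coordinates and one more, $y_\circ$. Let $z\in\mathbb R^{d'}$, $h=0$, and
$$\|x\|^2=\|t\|_2^2+\|y\|_1^2+\|z\|_1^2,$$
$$X=\Big\{x:\ \|t\|_2\le8R\sqrt T,\ \ y,z\ge0,\ \ \|y\|_1=\theta,\ \ \|z\|_1=1,\ \ y_{j\kappa}\le\beta t_{j\kappa}\ \ \forall j,\kappa\Big\},$$
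$$\psi(x)=\tfrac12\|t\|_2^2+\theta\sum_\alpha y_\alpha\ln y_\alpha+\sum_\alpha z_\alpha\ln z_\alpha.$$
By Pinsker's inequality, $\psi$ is $1$-strongly convex on $X$. At $x_0$, the blocks $y$ and $z$ are uniform and $t_{j\kappa}=y_{j\kappa}/\beta$.

**Hidden data.** Independently for each $j\le T$, draw a uniform index $\kappa_j\le d$ and then an $n\times d$ matrix $\xi^j$ with independent columns. The first $2p$ entries of column $\kappa$ form a uniformly random sign vector with sum $2k$ if $\kappa=\kappa_j$, and with sum $0$ otherwise. If $n$ is odd, the last row is zero. Independently, draw a uniform injection $\iota:\{1,\dots,M\}\to\{1,\dots,d'\}$.

**Operators.** Let $c_j=t_{j\kappa_j}$, and define
$$\chi_0=1,\qquad\chi_j=\min_{1\le l\le j}\,[c_l/R-1],\qquad a_j=\chi_{j-1}-\chi_j,$$
$$f(c)=\max\{0,\ \min\{c-\delta,\ 3R-c\}\}.$$
Let $\Sigma_0=1$ and $\Sigma_r=\sum_{l=r}^M\big(z_{\iota(l)}-\frac1{4M}\big)_+$ for $1\le r\le M$. Define $H(z)\in[0,1]^{d'}$ by
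$$H_{\iota(r)}(z)=\min\{[4\Sigma_{r-1}],\ [3-4\Sigma_r]\},$$
with all other coordinates zero. The three blocks of $F_i$ are
$$F_i^t=-\sum_jf(c_j)\,\mathbf e_{j\kappa_j},\qquad F_i^y=-\frac{\lambda n}{2k}\sum_{j,\kappa}a_j\,\xi^j_{i\kappa}\,\mathbf e_{j\kappa},\qquad F_i^z=-\varsigma(1-\chi_T)H(z),\tag{9}$$
where $\mathbf e_{j\kappa}$ is a coordinate vector. Averaging over $i$ gives $F^y=-\lambda\sum_ja_j\mathbf e_{j\kappa_j}$.

Before applying (9) at a general point of $\mathcal X$, we project $t$ onto the ball of radius $8R\sqrt T$ and replace $z$ by $z_+/\max\{1,\|z_+\|_1\}$. These maps are $1$- and $2$-Lipschitz, respectively, and they fix $X$. We may therefore assume that every query satisfies $\|t\|_2\le8R\sqrt T$, $z\ge0$ and $\|z\|_1\le1$.

**Lemma 5.** *Every $F_i$ is $9$-Lipschitz. There is an absolute constant $C_1$ such that*
$$B_X\le C_1\big(R^2T+\tau^4n/R^2\big).$$

*Proof.* The block $F_i^t$ is $1$-Lipschitz. Each $a_j$ is $(2/R)$-Lipschitz and $\lambda n/(2k)\le R$, so $F_i^y$ is $2$-Lipschitz into $\ell_\infty$. The map $H$ is $4$-Lipschitz from $\ell_1$ to $\ell_\infty$, so $F_i^z$ changes by at most $\frac16\|t-t'\|_2+8\|z-z'\|_1$. The first claim follows from $1+4+\frac1{36}+64\le81$.

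The $t$-block of $x_0$ has norm at most $\theta/\beta=\tau$. Hence
$$B_X\le\tfrac{81}2R^2T+\theta^2\ln(1+Td)+\ln d'=\mathcal O\big(R^2T+\theta^2k^2/p+\ln(nRT)\big).$$
Since $p\ge n/3$ and $\theta\lambda=\tau^2$, we have $\theta^2k^2/p=\mathcal O(\tau^4n/R^2+1)$. Finally, $\ln n\le n/R^6+6\ln R$ and $n/R^6\le\tau^4n/R^2$, so the logarithm is absorbed by the other terms. ∎

**Lemma 6.** *For all values of the hidden data, Assumption 2 holds with parameter $9/\lambda^2$ in variant (I) and with parameter $0$ in variant (II). In both variants, $\operatorname{res}(x)\ge1/2$ at every $x\in X$ with $\chi_T=0$ and $\Sigma_M=0$.*

*Proof.* Define $x^*$ by $t^*_{j\kappa_j}=3R$, $y^*_{j\kappa_j}=\beta\delta=\theta/(2T)$ and $y^*_\circ=\theta/2$. All other coordinates of $t^*$ and $y^*$ are zero, and $z^*$ is uniform. Then $x^*\in X$ and $F(x^*)=0$.

Fix $x\in X$ and $v\in F(x)+\partial g(x)$. The set $X$ is the intersection of a polyhedron with a ball constraint that is slack at $x^*$. So the normal vector $v-F(x)$ decomposes into contributions of the active constraints. Let $\mu_{j\kappa}\ge0$ be the multiplier of $y_{j\kappa}-\beta t_{j\kappa}\le0$. Then
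$$v^t=-w+\eta t,\qquad w\triangleq\sum_jf(c_j)\,\mathbf e_{j\kappa_j}+\beta\mu\ge0,$$
where $\eta\ge0$ vanishes unless $\|t\|_2=8R\sqrt T$. Let $I=\{j:c_j\le2R\}$ and $\varphi=\max_{j\in I}w_{j\kappa_j}$, with $\varphi=0$ if $I$ is empty. We claim that
$$\langle v,x-x^*\rangle\ge\tfrac R2\varphi-\varsigma(1-\chi_T),\tag{10}$$
$$\|v\|_*\ge\varphi/2,\tag{11}$$
$$\chi_T<1\ \Longrightarrow\ \|v\|_*\ge\lambda/3\ \text{ or }\ \varphi\ge\tau/3.\tag{12}$$

*Proof of (10).* First,
$$\langle F^t,t-t^*\rangle=\sum_jf(c_j)(3R-c_j)\ge R\sum_{j\in I}f(c_j).$$
If $a_j>0$, then $j\in I$, and feasibility gives
$$y_{j\kappa_j}-\beta\delta\le\beta(\min\{c_j,\tau\}-\delta)\le\beta f(c_j).$$
Hence $\langle F^y,y-y^*\rangle\ge-\tau\sum_{j\in I}f(c_j)$. Also, $\langle F^z,z-z^*\rangle\ge-\varsigma(1-\chi_T)$.

Since $x^*$ is feasible, every constraint makes a nonnegative contribution to $\langle v,x-x^*\rangle$. The coupling constraint at $(j,\kappa_j)$ contributes $\beta\mu_{j\kappa_j}(3R-\delta)$. Summing and using $\tau\le R/2$ proves (10).

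*Proof of (11).* On the support of $\mu$ we have $t=y/\beta$, and $f(c_j)>0$ implies $0<c_j<3R$. So the restriction of $t$ to the support of $w$ has norm at most $\tau+3R\sqrt T\le4R\sqrt T$. If $\eta>0$, this gives $\langle w,t\rangle\le\frac12\|w\|_2\|t\|_2$. In all cases,
$$\|v^t\|_2^2\ge\|w\|_2^2-\eta\|w\|_2\|t\|_2+\eta^2\|t\|_2^2\ge\tfrac34\|w\|_2^2\ge\tfrac34\varphi^2.$$

*Proof of (12).* If some $c_l$ lies in $[R,2R]$, then $\varphi\ge f(c_l)\ge R-\delta\ge\tau/3$. Otherwise every $\chi_l$ is $0$ or $1$. Since $\chi_T<1$, exactly one $a_j$ is nonzero. It equals $1$, and $c_j<R$.

If $y_{j\kappa_j}=\theta$, then $c_j\ge\theta/\beta=\tau$, so $\varphi\ge\tau-\delta\ge\tau/2$. If not, $y$ is positive at some other coordinate $\alpha$, and $F^y_\alpha=0$. The multiplier of $\sum y=\theta$ cancels in the difference of two coordinates, which gives
$$2\|v^y\|_\infty\ge v^y_\alpha-v^y_{j\kappa_j}\ge\lambda-\mu_{j\kappa_j}.$$
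Thus either $\|v\|_*\ge\lambda/3$ or $\varphi\ge\beta\mu_{j\kappa_j}\ge\tau/3$.

*Variant (II).* Here (10) is the Minty inequality. If $\chi_T=0$, then (11) and (12) give $\|v\|_*\ge1/2$.

*Variant (I).* If $\chi_T=1$ or $\varphi\ge\tau/3=2/R$, the right-hand side of (10) is nonnegative. Otherwise (12) gives $\|v\|_*\ge\lambda/3$, and so
$$\langle v,x-x^*\rangle\ge-1\ge-\frac9{\lambda^2}\|v\|_*^2.$$

Now let $\chi_T=0$ and $\Sigma_M=0$, so that $F^z=-H(z)$. The first $r$ with $\Sigma_r\le1/2$ has $H_{\iota(r)}=1$. On the other hand, $H_\alpha=0$ for some $\alpha$ in the support of $z$. This is clear if the support is not contained in the range of $\iota$. If it is, the first $l$ with $z_{\iota(l)}>0$ has $\Sigma_l\ge3/4$, and we take $\alpha=\iota(l)$. Therefore $2\|v^z\|_\infty\ge v^z_\alpha-v^z_{\iota(r)}\ge1$. ∎

### 5.2 Oracle complexity

**Lemma 7.** *For any randomized algorithm, with probability at least $3/4$, all of its first $M$ query points satisfy $\chi_T=0$ and $\Sigma_M=0$.*

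*Proof.* Fix the random seed of the algorithm, and add dummy queries if it stops early. Split the $M$ queries into $T$ consecutive phases of length $m+1$.

Consider a *truncated oracle*. It answers query number $s$, belonging to phase $j$, by evaluating (9) with $c_l$ replaced by $0$ for $l\ge j$ and $z_{\iota(r)}$ replaced by $0$ for $r\ge s$. Then $a_l=0$ for $l>j$ and $H_{\iota(r)}=0$ for $r>s$. So the answer for component $i$ involves the hidden data only through
$$\kappa_1,\dots,\kappa_{j-1},\qquad\text{row }i\text{ of }\xi^1,\dots,\xi^j,\qquad\iota(1),\dots,\iota(s).$$

Call this query *good* if $c_l\le\delta$ for all $l\ge j$ and $z_{\iota(r)}\le1/(4M)$ for all $r\ge s$. At a good query the true and truncated answers agree, and $\chi_T=\Sigma_M=0$. It thus suffices to show that, in the run against the truncated oracle, all queries are good with probability at least $3/4$.

*The $z$-block.* Query $s$ depends on $\iota$ only through $\iota(1),\dots,\iota(s-1)$, and it has at most $4M$ coordinates above $1/(4M)$. Given these values of $\iota$, each $\iota(r)$ with $r\ge s$ is uniform on at least $d'-M$ points. A union bound over $s$ and $r$ gives failure probability at most $4M^3/(d'-M)\le1/8$.

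*The $t$-block.* Fix $l$, and condition on all hidden data other than $(\kappa_l,\xi^l)$. Let $\mathcal K$ be the set of $\kappa$ for which some query in phases $1,\dots,l$ has $t_{l\kappa}>\delta$. Then
$$|\mathcal K|\le64MR^2T/\delta^2\le8MR^4T^3.$$
The set $\mathcal K$ is determined by at most $m$ adaptively chosen rows of $\xi^l$. By revealing extra rows, we may assume that these are exactly $m$ distinct rows among the first $2p$. Given $\kappa_l$, the first $2p$ rows are exchangeable. So the revealed array has the law of the first $m$ rows.

Let $\mathbb P_0$ be the law of this array when every column has sum zero. Suppose the revealed part of column $\kappa_l$ has $a$ positive and $b$ negative entries. Given $\kappa_l$, the likelihood ratio with respect to $\mathbb P_0$ is
$$\Lambda=\prod_{i=0}^{a-1}\frac{p+k-i}{p-i}\ \prod_{i=0}^{b-1}\frac{(p-k-i)_+}{p-i}\le\exp\Big(\frac{2k}p(a-b)_+\Big).$$
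Here we used $1+s\le e^s$ and $a+b=m\le p/2$.

The variable $a-b$ has mean $mk/p\le k/2$. By Hoeffding's inequality [21], a sum of $m\ge1$ signs sampled without replacement exceeds its mean by $s$ with probability at most $e^{-s^2/(2m)}$. Let $u=\ln(16T)$. With probability at least $1-1/(16T)$, we then have $a-b\le k/2+\sqrt{pu}$, which is also trivially true if $m=0$. On this event,
$$\ln\Lambda\le k^2/p+2k\sqrt{u/p}\le2k^2/p+u.$$
Averaging over the uniform index $\kappa_l$ gives
$$\mathbb P(\kappa_l\in\mathcal K)\le\frac1{16T}+16Te^{2k^2/p}\,\frac{\mathbb E_0|\mathcal K|}d\le\frac1{8T}.$$
A union bound over $l$ completes the proof. ∎

**Theorem 3.** *Let $n\ge2$, $N\ge4$ and $0\le\rho L\le1/16$. Then*
$$\mathcal C=\Omega\Big(n+\min\big\{nN,\ n^{2/3}N^{4/3},\ N^2+\rho L\,nN\big\}\Big).$$
*This holds even if $h=0$, every $F_i$ is $L$-Lipschitz, and $\psi$ is the sum of a Euclidean term and at most two entropy terms.*

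*Proof.* We first recall the standard bound $\mathcal C\ge n/64$; compare [11]. Let $D=\sqrt{2B}$, $X=\{t\in\mathbb R:|t|\le D\}$, $\psi(t)=t^2/2$ and $x_0=0$. Draw a uniform index $i^*$ and a uniform sign $s$, and set
$$F_i(t)=Lt-nLsD\,\mathbf 1_{\{i=i^*\}}.$$
This problem is monotone, and $\operatorname{res}(t)\ge LD$ whenever $st\le0$. An algorithm with expected cost at most $n/64$ makes more than $n/8$ queries with probability at most $1/8$. It finds $i^*$ within $n/8$ queries with probability at most $1/8$. So with probability at least $3/4$ it stops without information about $s$, and its expected residual is at least $\frac38LD=\frac38\sqrt{2N}\,\epsilon>\epsilon$.

Now rescale the instances of Section 5.1. With $\ell=72\epsilon/L$, use the set $\ell X$, the function $\ell^2\psi(\cdot/\ell)$, the initial point $\ell x_0$, and the components $8\epsilon F_i(\cdot/\ell)$. The components become $L$-Lipschitz. Residuals are multiplied by $8\epsilon$, the diameter by $\ell^2$, and the weak Minty parameter by $9/L$.

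Put $N_0=N/(2\cdot72^2C_1)$. By Lemma 5, Assumption 1 holds provided that
$$\tau^4n/R^2\le N_0\qquad\text{and}\qquad T=\lfloor N_0/R^2\rfloor\ge1.\tag{13}$$

Consider an algorithm with expected cost at most $M/4$, and treat its output as one more query. By Markov's inequality, the output is among the first $M$ queries with probability at least $3/4$. By Lemmas 6 and 7, its residual is at least $4\epsilon$ with probability at least $1/2$; points outside the feasible set have infinite residual. So the expected residual exceeds $\epsilon$ for some value of the hidden data.

If the rescaled instances satisfy Assumption 2 with the given $\rho$, we conclude that $\mathcal C\ge M/4\ge nT/16$, and hence
$$\mathcal C\ge\frac{nN_0}{64R^2}.\tag{14}$$
When $N_0<R^2$, inequality (14) follows from $\mathcal C\ge n/64$ instead. So only the first condition in (13) has to be checked.

If $\rho>0$, use variant (I) with
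$$\lambda=\frac9{\sqrt{\rho L}},\qquad R^2=\max\big\{4\lambda^2,\ (6^4n/N_0)^{1/3}\big\}.$$
The rescaled weak Minty parameter is $81/(\lambda^2L)=\rho$, and $\tau^4n/R^2=6^4n/R^6\le N_0$. Thus (14) gives
$$\mathcal C=\Omega\big(\min\{\rho L\,nN,\ n^{2/3}N^{4/3}\}\big).$$

For any $\rho\ge0$, use variant (II) with $R^2=\max\{36,\ 81n/N_0\}$. Then (14) gives
$$\mathcal C=\Omega\big(\min\{nN,\ N^2\}\big).$$

The minimum in the theorem is at most the sum of these last two minima, which completes the proof. ∎

**Corollary 1.** *Let $n\ge2$, $N\ge4$ and $0\le\rho L\le1/16$, and let $\Gamma$ be the quantity (2). Then $\mathcal C=\Omega(\Gamma)$ and $\mathcal C=\mathcal O(\Gamma\log^2N)$. Moreover:*

*(a) If $\rho>0$, then $\mathcal C=\Theta(n+\min\{nN,n^{2/3}N^{4/3}\})$, with constants depending only on $\rho L$.*

*(b) If $\rho=0$, then $\Gamma=n+\min\{nN,N^2\}$.*

*(c) If $N\ge n$, then $\mathcal C=\Theta(nN)$, with absolute constants.*

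*Proof.* Combine Theorems 1–3. For (a), note that $\Gamma\ge\rho L\,(n+\min\{nN,n^{2/3}N^{4/3}\})$. For (b) and (c), note that $n^{2/3}N^{4/3}=(nN)^{2/3}(N^2)^{1/3}$ lies between $nN$ and $N^2$. ∎

**Remark 1.** The contrast with the monotone case is not caused by the change from gap to residual. Let $L=1$, let $\mathcal G(\bar x)=\sup_{x\in X}\{\langle F(x),\bar x-x\rangle+g(\bar x)-g(x)\}$, and let $(y,\nu)=\mathsf P(\bar x,F(\bar x))$. By (3),
$$\mathcal G(\bar x)\ge\langle F(y)+\nu,\bar x-y\rangle\ge2\|\bar x-y\|^2\ge\tfrac18\operatorname{res}(y)^2.$$
For monotone $F$, the Bregman method of [2] reaches expected gap $\epsilon^2/8$ with $\mathcal O(n+\sqrt n\,N)$ queries. It therefore reaches residual $\epsilon$ at that cost, whereas Minty problems need $\Omega(nN)$ queries once $N\ge n$.

**Remark 2.** Theorem 3 does not address the bound $\mathcal O(n+1/\epsilon^2)$ in [1, Corollary 2], because the entropy has no Lipschitz gradient. We have not used that bound as a benchmark, since it fails for the algorithm with the parameters stated there.

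To see this, take $X=\mathbb R$, $h=0$, $\psi(x)=x^2/2$, $x_0=0$ and $F_i(x)=\max\{x-1,-2\epsilon\}$ for all $i$. While the iterates remain below $1-2\epsilon$, the update reads, in the notation of [1],
$$x_{k+1}=(1-\gamma)x_k+\gamma s_k+2\sigma\epsilon.$$
Here $s_k$ is the average over the previous epoch, and the step-size rule implies $\sigma\le\gamma$. By induction, an epoch of $n$ iterations raises the largest iterate by at most $2\epsilon$. The method therefore needs $\Omega(n/\epsilon)$ iterations. For $n\asymp\epsilon^{-2}$ this is $\Omega(\epsilon^{-3})$, while the stated bound is $\mathcal O(\epsilon^{-2})$.

## 6 Conclusions

We determined, up to a factor $\mathcal O(\log^2N)$, the dimension-free oracle complexity of finite-sum weak Minty VIs with $\rho L\le1/16$ over all setups of bounded Bregman diameter. For fixed $\rho L>0$ the bounds match up to constants and give the rate $n+\min\{n/\epsilon^2,\ n^{2/3}/\epsilon^{8/3}\}$. Variance reduction thus helps at moderate accuracy, but its worst-case advantage disappears at high accuracy, even for $\rho=0$.

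Three questions remain open. We do not know whether the logarithms in Theorem 2 are necessary, whether the same lower bounds hold for saddle point operators, or whether they hold in polynomial dimension.
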